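# Fractional Exponents and Undecidability in Bounding the Effect of Policies under Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

When a policy acts on $k$ confounded, roughly uniform actions with $d$ values each, the natural policy bounds of Bellot and Chiappa exclude only about a $d^{-k}$ fraction of the outcome range. We determine how far they can be improved on a family of causal diagrams with independent actions, $d$-valued mediators and otherwise binary variables. On this family the graphical criteria of Bellot and Chiappa give no improvement. We show that, for all compatible distributions and all policies within a constant factor of uniform, the tight lower bound exceeds the natural one by a factor $d^{\delta+o(1)}$, where $\delta$ is the value of a linear program over the closure of the entropy cone. A new closed-form bound with fractional powers attains this exponent. Two limits follow. (1) On an eight-variable diagram with uniform inputs, the natural bound has order $d^{-3}$, the tight bound has order $d^{-3/2}$, and the best formula built from arithmetic, sums, maxima and minima has order $d^{-2}$. (2) No algorithm can decide from the diagram whether $\delta>0$.

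## 1 Introduction

Many policies act on several variables at once, and each variable may share unobserved causes with the rest of the system. Their effect is then usually not identifiable, but it can be bounded. The natural bounds of Manski and Robins [17, 20] use the units whose observed actions agree with the intervention and assume the worst about the others. With many actions, agreement is rare and the bounds say little.

Bellot and Chiappa [7] extended these bounds to stochastic policies and tightened them using partial adjustment sets and partial instrumental sets. Their results are short formulas that can be read off a causal diagram and apply to action domains of any size. Tight bounds can instead be computed by linear or polynomial programming [4, 12, 24], but only for one domain size at a time, and with programs of exponential size. This leaves two questions. How much do the formulas lose? Could a better graphical procedure recover the loss?

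We answer both questions on a family that we call *side-information diagrams*. Our contributions are as follows.

- We show that the criteria of [7] return the natural bounds on these diagrams. For near-uniform distributions on large domains, so does averaging the *tight* bounds for atomic interventions (Prop. 1).
- We turn information inequalities into closed-form bounds, valid for every policy and every distribution compatible with such a diagram (Prop. 2). For near-uniform distributions and policies, they are optimal up to a factor $d^{o(1)}$ (Prop. 3).
- We give diagrams on which every rational formula, a class containing all the bounds of [7], loses a polynomial factor. We determine the order of the loss (Prop. 4).
- We show that it is undecidable whether a diagram allows a polynomial improvement on the natural bounds (Prop. 5).

**Preliminaries.** We use structural causal models (SCMs) with mutually independent exogenous variables. The diagram has $V\to W$ if $V$ is an argument of the mechanism $f_W$, and $V\leftrightarrow W$ if $f_V$ and $f_W$ share an exogenous argument. An exogenous variable may enter more than two mechanisms, and a mechanism may ignore an argument.

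A policy $\boldsymbol\pi$ draws the actions $\boldsymbol X$ from a mass function $\bar\pi$, independently of the exogenous variables. For an outcome $Y\in[0,1]$, the natural policy lower bound [7, Prop. 2] and the tight lower bound are

$$\psi^{\rm NPB}:=\mathbb E_P[Y\bar\pi(\boldsymbol X)],\qquad \psi^*:=\inf\ \mathbb E_{P_{\boldsymbol\pi}}[Y].$$

The infimum is over SCMs with the given diagram and observational distribution $P$. Results for upper bounds follow by replacing $Y$ with $1-Y$.

Logarithms are natural and $[k]:=\{1,\dots,k\}$. The entropy vector of finite-valued variables $Z_1,\dots,Z_k$ is the map $h(I)=H(Z_I)$, $I\subseteq[k]$. We write $h(I\mid J):=h(I\cup J)-h(J)$. The closure $\Gamma_k$ of the set of entropy vectors is a convex cone [25].

## 2 Partial Identification in Side-Information Diagrams

**Definition 1** (Side-information diagram). *Let $1\le r\le k$ and $N_j\subseteq[k]\setminus\{j\}$ for $j\in[k]$. The diagram $\mathcal G(N,r)$ has actions $X_1,\dots,X_k$, mediators $M_1,\dots,M_r$, binary monitors $T_1,\dots,T_k$ and an outcome $Y$. Its edges are as follows.*

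- *Actions have no parents. The parents of each mediator are all the actions.*
- *The parents of $T_j$ are the mediators $\boldsymbol M$ and the actions $\boldsymbol X_{N_j}$.*
- *Every other variable is a parent of $Y$.*
- *There are bi-directed edges $X_j\leftrightarrow T_j$ for all $j$, and between any two variables that are not actions.*

Through its confounder, $T_j$ can know the value that $X_j$ would have taken without intervention. It learns about the value assigned by the policy only through $\boldsymbol M$ and $\boldsymbol X_{N_j}$. A worst-case SCM lowers $Y$ whenever some monitor detects a mismatch, so the tight bound measures how well mismatches can be detected.

**Definition 2** (Balanced instance). *Let actions and mediators take $d$ values each, let $Y\in\{0,1\}$, and fix $\kappa\ge1$. A distribution $P$ is balanced if the actions are mutually independent and $P(\boldsymbol v)\le\kappa P(\boldsymbol v')$ for all joint values $\boldsymbol v,\boldsymbol v'$. An instance $(P,\boldsymbol\pi)$ is balanced if, in addition, $\bar\pi(\boldsymbol x)\le\kappa\bar\pi(\boldsymbol x')$ for all $\boldsymbol x,\boldsymbol x'$.*

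Independence of the actions is forced by the diagram, and the ratio conditions are a strong form of overlap. Asymptotic notation refers to $d\to\infty$ with the diagram and $\kappa$ fixed, uniformly over balanced instances. In particular, $\psi^{\rm NPB}=\Theta(d^{-k})$.

**Proposition 1** (Existing criteria return the natural bounds). *Let $\mathcal G$ be a side-information diagram.*

*(a) No non-empty set of actions has a partial adjustment set, and there is no non-empty partial instrumental set. Hence Alg. 1 of [7] returns the natural policy bounds.*

*(b) If $d\ge2\lceil\kappa\rceil$, every balanced $P$ is compatible with $\mathcal G$, and the natural bound is tight at $P$ for every atomic intervention.*

By (b), bounding each $\mathbb E_{P_{\boldsymbol x}}[Y]$ and averaging over $\bar\pi$ can never beat $\psi^{\rm NPB}$. Any improvement must exploit that one SCM cannot be worst for all $\boldsymbol x$ at once.

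## 3 Entropic Criteria for Partial Identification

Partial adjustment divides by the propensity of some actions and leaves the others alone. The bound below allows real powers of the propensities, and replaces the $d$-separation condition with an information inequality.

**Definition 3** (Admissible weights). *A pair $(\lambda,\boldsymbol\alpha)$ with $\lambda\ge0$ and $\alpha_1,\dots,\alpha_k\le\lambda$ is admissible for $\mathcal G(N,r)$ if*

$$\sum_j h(j\mid N_j)\ \ge\ \lambda\,h([k])-\sum_j(\lambda-\alpha_j)\,h(j)\qquad\text{for all }h\in\Gamma_k.\tag{1}$$

**Proposition 2** (Fractional adjustment). *Consider any SCM with diagram $\mathcal G(N,r)$, with arbitrary finite domains for actions and mediators, binary monitors and $Y\in[0,1]$. Let $m$ be the size of the joint domain of $\boldsymbol M$. For every admissible $(\lambda,\boldsymbol\alpha)$ and every policy,*

$$\mathbb E_{P_{\boldsymbol\pi}}[Y]\ \ge\ \psi^{\lambda,\boldsymbol\alpha}:=\frac{1}{2^k m^{\lambda}}\Big(\mathbb E_P\big[(Y\bar\pi\gamma)^{1/(1+\lambda)}\big]\Big)^{1+\lambda},\qquad\gamma:=\prod_jP(X_j)^{-\alpha_j}.\tag{2}$$

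Balance is not needed here. If covariates with no parents and no bi-directed edges are added, (2) can be applied within strata and averaged, which covers policies conditional on them.

**Example 1** (Cycles). Let $\mathcal G_k$, for $k\ge3$, have $r=1$ and $N_j=\{j+1\}$, with indices modulo $k$. For each $i$, the chain rule in the order $i,i-1,i-2,\dots$ gives

$$h([k])\le h(i)+\sum_{j\ne i}h(j\mid j+1).$$

Summing over $i$ shows that $\lambda=k/(k-1)$ and $\alpha_j=1$ are admissible. For the eight-variable diagram $\mathcal G_3$ with a $d$-valued mediator, we obtain

$$\mathbb E_{P_{\boldsymbol\pi}}[Y]\ \ge\ \frac1{8d^{3/2}}\Big(\mathbb E_P\big[\{Y\bar\pi/P(\boldsymbol X)\}^{2/5}\big]\Big)^{5/2}.$$

When $P$ and $\bar\pi$ are uniform, this is $(d/8)^{3/2}$ times the natural policy bound.

On balanced instances, (2) exceeds $\psi^{\rm NPB}$ by a factor of order $d^{\sum_j\alpha_j-\lambda r}$. Our main result is that no valid bound, of any form, has a larger exponent than the best of these.

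**Definition 4** (Gain exponent). *For $\mathcal G=\mathcal G(N,r)$, let*

$$\delta(\mathcal G):=\min\Big\{\sum_jh(j\mid N_j)\ :\ h\in\Gamma_k,\ \ h(j)\le1\text{ for all }j,\ \ h([k])\ge k-r\Big\}.\tag{3}$$

The feasible set is compact and contains $h(I)=(1-r/k)|I|$. So the minimum is attained, and $0\le\delta\le k-r$.

**Proposition 3** (Optimal gain). *Every side-information diagram $\mathcal G$ has an admissible pair $(\lambda,\boldsymbol\alpha)$ such that, on balanced instances,*

$$\Omega\big(d^{\delta(\mathcal G)}\big)\ \le\ \frac{\psi^{\lambda,\boldsymbol\alpha}}{\psi^{\rm NPB}}\ \le\ \frac{\psi^*}{\psi^{\rm NPB}}\ \le\ d^{\delta(\mathcal G)+o(1)}.$$

The exponent is therefore the same for all balanced distributions and policies. For the last inequality, we construct an SCM whose mediators carry a hidden message to the monitors and which reproduces $P$ exactly.

## 4 Limits of Analytical Bounds

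We first formalize the type of expression that graphical procedures usually return.

**Definition 5** (Rational formula). *A rational formula is a finite expression, the same for every $d$, with no free indices. Its atoms are real constants, indexed entries $P(\boldsymbol v)$ and $\bar\pi(\boldsymbol x)$, values of binary indices, and indicators that two indices are equal. Its operations are $+,-,\times,\div,\max,\min$, and sums, maxima and minima over the domain of an index. Division by zero returns zero.*

The class contains marginals, conditionals, expectations and $d$ itself. It thus includes adjustment and front-door formulas, and all the bounds of [7].

**Proposition 4** (Rational formulas are polynomially loose). *Consider $\mathcal G_k$ with $k\ge3$.*

*(a) On balanced instances $\psi^*=\Theta(d^{-k/(k-1)})$, and (2) with the weights of Example 1 is tight up to a constant factor.*

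*(b) Every rational formula that is a valid lower bound is at most $O(d^{-2})$ when $P$ and $\bar\pi$ are uniform.*

*(c) Some rational formula is a valid lower bound and is $\Omega(d^{-2})$ on balanced instances.*

| Lower bound on $\mathcal G_k$, uniform inputs | Order | For $k=3$ |
|---|---|---|
| Alg. 1 of [7], or averaged tight atomic bounds | $d^{-k}$ | $d^{-3}$ |
| Best rational formula | $d^{-2}$ | $d^{-2}$ |
| Fractional adjustment, and the tight bound | $d^{-k/(k-1)}$ | $d^{-3/2}$ |

Fractional powers close this gap, so one might hope for an algorithm that finds the right powers. However, even the existence of a polynomial gain cannot be decided.

**Proposition 5** (Undecidability). *No algorithm decides, given a side-information diagram $\mathcal G$, whether $\delta(\mathcal G)=0$. Equivalently, none decides which of the following holds on balanced instances:*

- *$\psi^*\le d^{o(1)}\psi^{\rm NPB}$;*
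- *$\psi^*\ge\Omega(d^{c})\,\psi^{\rm NPB}$ for some $c>0$.*

The proof encodes a matroid in a diagram, so that $\delta=0$ exactly when its rank function is a limit of entropy vectors. It then applies a theorem of Yashfe [23].

**Remark** (The conjecture in [7]). Bellot and Chiappa conjecture that the graph alone cannot settle which of their expressions is best, because the answer can depend on $P$. Prop. 5 is a different obstruction, and it concerns all valid bounds. Here the graph does determine the answer, but no algorithm can find it.

## 5 Conclusions

On side-information diagrams with balanced inputs, the natural policy bounds can be improved by a factor $d^{\delta+o(1)}$ and no more. A closed form attains this exponent, rational formulas sometimes cannot, and positivity of $\delta$ is undecidable. The two negative results constrain any method intended for all diagrams and domain sizes.

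The positive results are limited to this family, and optimality is proved only for balanced instances. The gains are also relative: since $\delta\le k-r$, even the tight interval tends to $[0,1]$ as $d\to\infty$. We have not studied the estimation of (2) from finite samples.

## References

[1] R. Ahlswede and I. Csiszár. Hypothesis testing with communication constraints. *IEEE Trans. Inf. Theory*, 1986.

[2] N. Alon, A. Hassidim, E. Lubetzky, U. Stav and A. Weinstein. Broadcasting with side information. *FOCS*, 2008.

[3] Z. Artstein. Distributions of random sets and random selections. *Israel J. Math.*, 1983.

[4] A. Balke and J. Pearl. Bounds on treatment effects from studies with imperfect compliance. *JASA*, 1997.

[5] Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol. Index coding with side information. *IEEE Trans. Inf. Theory*, 2011.

[6] A. Bellot. A graphical criterion for linear causal bounds. arXiv:2611.33950, 2026.

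[7] A. Bellot and S. Chiappa. Towards estimating bounds on the effect of policies under unobserved confounding. *NeurIPS*, 2024.

[8] A. Boushehrian, M. R. Badri, S. Akbari and N. Kiyavash. Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802, 2026.

[9] I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., 2011.

[10] R. Dougherty, C. Freiling and K. Zeger. Networks, matroids, and non-Shannon information inequalities. *IEEE Trans. Inf. Theory*, 2007.

[11] R. Dougherty and K. Zeger. Nonreversibility and equivalent constructions of multiple-unicast networks. *IEEE Trans. Inf. Theory*, 2006.

[12] G. Duarte, N. Finkelstein, D. Knox, J. Mummolo and I. Shpitser. An automated approach to causal inference in discrete settings. *JASA*, 2024.

[13] N. Finkelstein, B. Zjawin, E. Wolfe, I. Shpitser and R. W. Spekkens. Entropic inequality constraints from e-separation relations in directed acyclic graphs with hidden variables. *UAI*, 2021.

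[14] Y. Jung and B. Kang. Information-theoretic causal bounds under unmeasured confounding. arXiv:2601.17160, 2026.

[15] L. Kühne and G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

[16] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inf. Theory*, 2023.

[17] C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 1990.

[18] Y. Qi and X. Xiong. The missing corner: when sharp causal bounds fail to compose. arXiv:2610.08197, 2026.

[19] S. Riis. Information flows, graphs and their guessing numbers. *Electron. J. Combin.*, 2007.

[20] J. M. Robins. The analysis of randomized and non-randomized AIDS treatment trials using a new approach to causal inference in longitudinal studies. In *Health Service Research Methodology: A Focus on AIDS*, 1989.

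[21] H. Tyagi and S. Watanabe. Strong converse using change of measure arguments. *IEEE Trans. Inf. Theory*, 2020.

[22] M. Weilenmann and R. Colbeck. Non-Shannon inequalities in the entropy vector approach to causal structures. *Quantum*, 2018.

[23] G. Yashfe. On the recognition problem for limits of entropy functions. arXiv:2509.06302, 2025.

[24] J. Zhang, J. Tian and E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.

[25] Z. Zhang and R. W. Yeung. A non-Shannon-type conditional inequality of information quantities. *IEEE Trans. Inf. Theory*, 1997.

[26] Undecidability of bag query containment and unconditional linear information inequalities. arXiv:2612.24918, 2026.

# Appendix

## A Preliminaries and Related Work

### A.1 Preliminaries

**Theorem 1** (Artstein [3], finite case). *Let $\mathcal C$ be a random non-empty subset of a finite set, and let $\mu$ be a distribution on that set. If $\Pr(\mathcal C\subseteq A)\le\mu(A)$ for all $A$, then an element of $\mathcal C$ can be selected, using additional randomness, so as to have law $\mu$.*

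**Theorem 2** (Type classes [9, Ch. 2]). *Let $Z=(Z_1,\dots,Z_k)$ be finite-valued with rational probabilities, and let $\ell$ be a multiple of their common denominator. Let $\mathcal S_\ell$ be the set of length-$\ell$ sequences whose empirical law is that of $Z$, viewed as $k$-tuples of sequences.*

- *The projection of $\mathcal S_\ell$ on the coordinates $I$ has between $e^{\ell H(Z_I)-O(\log\ell)}$ and $e^{\ell H(Z_I)}$ elements.*
- *A uniform element of $\mathcal S_\ell$ has a uniform projection.*
- *Given the coordinates in $I$, coordinate $j$ has at most $e^{\ell H(Z_j\mid Z_I)}$ possible values.*

**Theorem 3** (Yashfe [23, Sec. 1]). *Call a finite matroid on $E$ almost entropic if its rank function lies in $\Gamma_{|E|}$. No algorithm decides whether a given finite matroid is almost entropic.*

Only Prop. 5 uses Thm. 3.

### A.2 Related Work

**Partial identification.** Bellot [6] characterizes when tight bounds are given by a linear program, for diagrams with at most two hidden causes per confounded component. Our diagrams have $k+1$ in one component. Boushehrian et al. [8] prove exponential lower bounds on the size of exactly sharp descriptions of instrumental variable models. Prop. 4 instead excludes approximate tightness, for formulas that apply to all domain sizes. It is known that tight bounds for separate interventions need not be attained together; see, e.g., [18].

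**Entropic methods.** Entropy inequalities have been used to test causal structures [22], and the limited capacity of a mediator is the central idea of [13]. Jung and Kang [14] bound divergences between observational and interventional laws in terms of the propensity score. We know of no earlier result in which information inequalities characterize the order of a tight causal bound.

**Coding with side information.** Our diagrams are modelled on index coding [5], and detecting an intervention resembles distributed testing against independence [1]. The condition $\delta=0$ is a threshold condition on Riis's guessing number [19]. The change of measure in Prop. 2 follows a standard technique for strong converses [21], and covering by random translates (Lem. 2) is standard in index coding [2].

Threshold problems for index coding are already known to be undecidable; see [16] and [26, App. A], and [15] for the work underlying Thm. 3. Our reduction adapts ideas from [10, 11] and is included for completeness. What is new in Prop. 5 is the connection to policy bounds, supplied by Prop. 3.

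## B Proofs

Write $K:=\lceil\kappa\rceil$. Marginals and conditionals of a balanced $P$ also have ratios at most $\kappa$. Such a distribution on $n$ points has all its probabilities in $[1/(\kappa n),\kappa/n]$.

### B.1 Proofs of statements in Sec. 2

For a map $\phi:\mathbb Z_d^k\to[n]$, define the lists

$$L_j(\boldsymbol x):=\{x'_j:\ \phi(\boldsymbol x')=\phi(\boldsymbol x),\ \boldsymbol x'_{N_j}=\boldsymbol x_{N_j}\}.$$

The list $L_j(\boldsymbol x)$ contains $x_j$ and depends only on $\phi(\boldsymbol x)$ and $\boldsymbol x_{N_j}$.

**Lemma 1** (Hidden messages). *Let $P$ be balanced, and let $\phi:\mathbb Z_d^k\to[n]$ with $nK\le d^r$. Some SCM with diagram $\mathcal G(N,r)$ and observational distribution $P$ satisfies*

$$\mathbb E_{P_{\boldsymbol x}}[Y]=\mathbb E_P[Y\mid\boldsymbol x]\prod_jP\big(X_j\in L_j(\boldsymbol x)\big)\qquad\text{for all }\boldsymbol x.\tag{4}$$

*Consequently, for every policy,*

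$$\psi^*\le(\kappa/d)^k\prod_j\max_{\boldsymbol x}|L_j(\boldsymbol x)|.\tag{5}$$

*Proof.* *1. Candidates.* Draw a uniformly random injection $\iota:[n]\times[K]\to\mathbb Z_d^r$. Independently, draw i.i.d. uniform $(\boldsymbol t^i,y^i)\in\{0,1\}^{k+1}$ for $i\in[K]$. For each $\boldsymbol x$, let $\mathcal C_{\boldsymbol x}$ consist of the $K$ candidates

$$\big(\iota(\phi(\boldsymbol x),i),\ \boldsymbol t^i,\ y^i\big),\qquad i\in[K].$$

We claim that one can select a candidate with law $\mu:=P(\boldsymbol m,\boldsymbol t,y\mid\boldsymbol x)$.

Let $A\subseteq\mathbb Z_d^r\times\{0,1\}^{k+1}$ have uniform measure $u\in(0,1)$. Let $a(\boldsymbol m)$ be the fraction of pairs $(\boldsymbol t,y)$ with $(\boldsymbol m,\boldsymbol t,y)\in A$. Then $\Pr(\mathcal C_{\boldsymbol x}\subseteq A)$ is the average of $\prod_{i=1}^Ka(\boldsymbol m^i)$ over tuples of distinct values $\boldsymbol m^i$. By Maclaurin's inequality, this is at most $u^K$. Since $1-u^K\ge K(1-u)u^{K-1}$,

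$$\frac{u^K}{1-u^K}\ \le\ \frac{u}{K(1-u)}\ \le\ \frac{\mu(A)}{1-\mu(A)},$$

where the last step uses balance. Hence $u^K\le\mu(A)$. The cases $u\in\{0,1\}$ are trivial. Thm. 1 now gives an index $i_{\boldsymbol x}$ whose candidate has law $\mu$.

*2. Mechanisms.* Let $U_0$ consist of $\iota$, the pairs $(\boldsymbol t^i,y^i)$ and the randomness used in the selections. It is shared by all variables that are not actions. Let $U_j\sim P(X_j)$, for $j\in[k]$, be independent of each other and of $U_0$. Set

$$X_j:=U_j,\qquad\boldsymbol M:=\iota(\phi(\boldsymbol X),i_{\boldsymbol X}).$$

From $\boldsymbol M$ and $U_0$, the monitors and the outcome recover $\phi(\boldsymbol X)$ and $i:=i_{\boldsymbol X}$. Monitor $j$ also sees $\boldsymbol X_{N_j}$, so it can compute $L_j(\boldsymbol X)$. Set

$$T_j:=\begin{cases}t^i_j&\text{if }U_j\in L_j(\boldsymbol X),\\1-t^i_j&\text{otherwise,}\end{cases}\qquad Y:=y^i\,\mathbb 1\{\boldsymbol T=\boldsymbol t^i\}.$$

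For $\boldsymbol M$ outside the range of $\iota$, define these mechanisms arbitrarily.

*3. Distributions.* Without intervention, $U_j=X_j\in L_j(\boldsymbol X)$ for every $j$, so $(\boldsymbol M,\boldsymbol T,Y)$ is the selected candidate. As $U_0$ is independent of $\boldsymbol X$, the observational distribution is $P$. Under $do(\boldsymbol x)$,

$$Y=y^{i_{\boldsymbol x}}\prod_j\mathbb 1\{U_j\in L_j(\boldsymbol x)\}.$$

The factors are independent, which gives (4). Averaging over $\bar\pi$ and using $P(x_j)\le\kappa/d$ gives (5). $\square$

**Prop. 1 restated.** *(a) A side-information diagram has no partial adjustment set for a non-empty set of actions, and no non-empty partial instrumental set. (b) If $d\ge2K$, every balanced $P$ is compatible with it, and the atomic natural bounds are tight.*

*Proof.* (a) A partial adjustment set [7, Def. 3] must separate the adjusted actions from $Y$, after their outgoing edges are deleted and the other actions are intervened on. For an adjusted $X_j$, the paths $X_j\leftrightarrow T_j\to Y$ and $X_j\leftrightarrow T_j\leftrightarrow Y$ both remain. The first is open if $T_j$ is not conditioned on, and the second is open if it is.

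A partial instrumental set [7, Def. 4] must be separated from $Y$ in the intervened diagram. This is impossible, since every other variable is a parent of $Y$. For the same reason, no action is discarded as redundant.

(b) Fix $\boldsymbol x^*$. Apply Lem. 1 with $n=2$, letting $\phi$ record whether $\boldsymbol x=\boldsymbol x^*$. Then $L_j(\boldsymbol x^*)=\{x_j^*\}$. At $\boldsymbol x^*$, (4) equals $\mathbb E_P[Y\mid\boldsymbol x^*]P(\boldsymbol x^*)$, which is the natural bound. $\square$

### B.2 Proofs of statements in Sec. 3

**Prop. 2 restated.** *In any SCM with diagram $\mathcal G(N,r)$, finite-valued actions and mediators, binary monitors and $Y\in[0,1]$, every admissible pair satisfies $\mathbb E_{P_{\boldsymbol\pi}}[Y]\ge\psi^{\lambda,\boldsymbol\alpha}$.*

*Proof.* *1. Latent propensities.* Let $U_j$ collect the exogenous arguments of $f_{X_j}$. By the diagram, they enter no mechanism other than $f_{X_j}$ and $f_{T_j}$. Let $U_0$ collect all remaining exogenous variables, and put $W_j:=(\boldsymbol X_{N_j},\boldsymbol M,U_0)$. Define

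$$q_j(a,t\mid w):=\Pr\big(f_{X_j}(U_j)=a,\ f_{T_j}(w,U_j)=t\big),\qquad q_j(t\mid w):=\sum_aq_j(a,t\mid w).$$

Where the denominator is positive, let $p_j(a\mid t,w):=q_j(a,t\mid w)/q_j(t\mid w)$. This is a mass function in $a$.

The value $w_j$ of $W_j$ is determined by $(\boldsymbol x,u_0)$. Given $U_0=u_0$, the probability of $(\boldsymbol x,\boldsymbol t)$ is therefore $\prod_jq_j(x_j,t_j\mid w_j)$ without intervention, and $\bar\pi(\boldsymbol x)\prod_jq_j(t_j\mid w_j)$ under the policy. In both regimes $Y$ is the same non-negative function of $(\boldsymbol x,\boldsymbol t,u_0)$. Dropping pairs of observational probability zero gives

$$\mathbb E_{P_{\boldsymbol\pi}}[Y]\ \ge\ \mathbb E_P\Big[\frac{Y\bar\pi}{\prod_jp_j(X_j\mid T_j,W_j)}\Big].\tag{6}$$

Here and below, $P$ includes $U_0$.

*2. Change of measure.* Let $F:=Y\bar\pi\gamma$, $\theta:=1/(1+\lambda)$ and $\zeta:=\mathbb E_P[F^\theta]$. We may assume $\zeta>0$. Define $Q$ by $dQ/dP=F^\theta/\zeta$, and put

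$$\Delta:=\mathrm{KL}(Q\,\|\,P)=\theta\,\mathbb E_Q[\log F]-\log\zeta,\qquad s_j:=-\mathbb E_Q[\log P(X_j)].$$

Note that $\mathbb E_Q[\log\gamma]=\sum_j\alpha_js_j$. Rewrite (6) as an expectation under $Q$ and apply Jensen's inequality:

$$\log\mathbb E_{P_{\boldsymbol\pi}}[Y]\ \ge\ \mathbb E_Q[\log F]-\Delta-\sum_j\alpha_js_j+\sum_j\mathbb E_Q[-\log p_j].\tag{7}$$

*3. Entropies.* Let $h(I):=H_Q(\boldsymbol X_I\mid\boldsymbol M,U_0)$. This is an average of entropy vectors, so it satisfies the linear inequality (1). By Gibbs' inequality, and because $T_j$ is binary,

$$\mathbb E_Q[-\log p_j]\ \ge\ H_Q(X_j\mid T_j,W_j)\ \ge\ h(j\mid N_j)-\log2,\qquad h(j)\le H_Q(X_j)\le s_j.$$

Under $P$, the variables $X_1,\dots,X_k,U_0$ are independent. The chain rule for relative entropy and data processing give

$$\sum_js_j-H_Q(\boldsymbol X\mid U_0)\ \le\ \mathrm{KL}(Q_{\boldsymbol X,U_0}\,\|\,P_{\boldsymbol X,U_0})\ \le\ \Delta.$$

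Hence $h([k])\ge\sum_js_j-\Delta-\log m$. Substituting in (1), and using $\lambda\ge0$ and $\lambda-\alpha_j\ge0$,

$$\sum_jh(j\mid N_j)\ \ge\ \sum_j\alpha_js_j-\lambda\Delta-\lambda\log m.$$

Combining this with (7),

$$\begin{aligned}\log\mathbb E_{P_{\boldsymbol\pi}}[Y]&\ge\mathbb E_Q[\log F]-(1+\lambda)\Delta-\lambda\log m-k\log2\\&=(1+\lambda)\log\zeta-\lambda\log m-k\log2.\end{aligned}$$

This is (2). $\square$

Below we use the point $h_0(I):=(1-r/(2k))|I|$. It lies in $\Gamma_k$ and satisfies the inequality constraints of (3) strictly.

**Lemma 2** (Short lists). *For every $\varepsilon>0$ and all sufficiently large $d$, there is a map $\phi:\mathbb Z_d^k\to[n]$ with $nK\le d^r$ and $\prod_j\max_{\boldsymbol x}|L_j(\boldsymbol x)|\le d^{\delta+\varepsilon}$.*

*Proof.* Take a convex combination of a minimizer of (3) and $h_0$, with a small positive weight on $h_0$. Approximate it by an entropy vector, and then perturb the probabilities to be rational. This gives finite-valued $Z=(Z_1,\dots,Z_k)$ with

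$$H(Z_j)<1,\qquad H(Z)>k-r,\qquad\sum_jH(Z_j\mid Z_{N_j})<\delta+\varepsilon.$$

Let $\ell$ be the largest multiple of the common denominator that is at most $\log d$. By Thm. 2, each coordinate of $\mathcal S_\ell$ takes at most $d$ values. So we may regard $\mathcal S_\ell$ as a subset of $\mathbb Z_d^k$, of size $d^{H(Z)-o(1)}$.

Take $n:=\lceil(k\log d+1)\,d^k/|\mathcal S_\ell|\rceil$ independent uniform translates of $\mathcal S_\ell$. The expected number of uncovered points is at most $d^k\exp(-n|\mathcal S_\ell|/d^k)<1$, so some choice covers $\mathbb Z_d^k$. Since $H(Z)>k-r$, we have $nK\le d^r$ for large $d$.

Let $\phi(\boldsymbol x)$ be the index of the first translate containing $\boldsymbol x$. Each fibre of $\phi$ lies in one translate, so Thm. 2 gives $|L_j(\boldsymbol x)|\le d^{H(Z_j\mid Z_{N_j})}$. Multiplying over $j$ completes the proof. $\square$

**Prop. 3 restated.** *On balanced instances, $\psi^*\le d^{\delta+o(1)}\psi^{\rm NPB}$, and some admissible pair depending only on $\mathcal G$ has $\psi^*\ge\psi^{\lambda,\boldsymbol\alpha}\ge\Omega(d^\delta)\psi^{\rm NPB}$.*

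*Proof.* Lem. 2 and (5) give $\psi^*\le\kappa^kd^{\delta+\varepsilon-k}$ for every $\varepsilon>0$ and all large $d$. The threshold on $d$ does not depend on $P$ or $\boldsymbol\pi$. Since $\psi^{\rm NPB}=\Theta(d^{-k})$, the first claim follows.

Program (3) is convex, and $h_0$ verifies Slater's condition. Hence there are multipliers $\lambda,\beta_1,\dots,\beta_k\ge0$ with

$$\delta=\lambda(k-r)-\sum_j\beta_j+\inf_{h\in\Gamma_k}\Big\{\sum_jh(j\mid N_j)+\sum_j\beta_jh(j)-\lambda h([k])\Big\}.$$

A finite infimum of a linear function over a cone is zero. With $\alpha_j:=\lambda-\beta_j$, this says that $(\lambda,\boldsymbol\alpha)$ is admissible and $\delta=\sum_j\alpha_j-\lambda r$.

On balanced instances, $\bar\pi\gamma=\Theta(d^{\sum_j\alpha_j-k})$ at every $\boldsymbol x$, $P(Y=1)\ge1/(2\kappa)$ and $m=d^r$. Therefore $\psi^{\lambda,\boldsymbol\alpha}=\Theta(d^{\delta-k})$. Finally, $\psi^{\lambda,\boldsymbol\alpha}\le\psi^*$ by Prop. 2. $\square$

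### B.3 Proofs of statements in Sec. 4

**Prop. 4 restated.** *For $\mathcal G_k$ with $k\ge3$: (a) $\psi^*=\Theta(d^{-k/(k-1)})$ on balanced instances, and (2) attains this order; (b) valid rational formulas are at most $O(d^{-2})$ at uniform inputs; (c) one of them is $\Omega(d^{-2})$ on balanced instances.*

*Proof.* (a) With the weights of Example 1, $\bar\pi\gamma=\Theta(1)$, so (2) is $\Theta(d^{-k/(k-1)})$.

For the converse, let $q:=\lfloor(d/K)^{1/(k-1)}\rfloor$. Regard each $x_j$ as an integer in $\{0,\dots,d-1\}$, and set

$$\phi(\boldsymbol x):=\big((x_j-x_{j+1})\bmod q\big)_{j=1}^{k-1}.$$

This map takes at most $d/K$ values. Together with any one coordinate of $\boldsymbol x$, it determines all coordinates modulo $q$. Hence $|L_j(\boldsymbol x)|\le\lceil d/q\rceil\le2d/q$, and (5) gives $\psi^*\le(2\kappa/q)^k=O(d^{-k/(k-1)})$.

(b) Fix uniform $P$ and $\bar\pi$. The *pattern* of an assignment to the free indices of a subformula records the values of the binary indices and which $d$-valued indices are equal. We claim that, for large $d$, the value of each subformula depends only on $d$ and the pattern, and is a rational function of $d$ for each pattern. The proof is by induction on the formula.

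- The claim holds for atoms, since $P(\boldsymbol v)=(2d)^{-k-1}$ and $\bar\pi(\boldsymbol x)=d^{-k}$.
- It is preserved by arithmetic, since a rational function is either identically zero or eventually non-zero.
- It is preserved by $\max$ and $\min$, since the difference of two rational functions eventually has constant sign. Together with the previous case, this covers operations over a binary index.
- Consider a sum over a $d$-valued index, when the other free $d$-valued indices take $s$ distinct values. It consists of $s$ terms plus $d-s$ copies of one further term, and each term has a fixed pattern. A maximum or minimum over the index ranges over the same $s+1$ terms.

So the whole formula eventually equals a rational function $R(d)$. If $R$ is not eventually positive, there is nothing to prove. Otherwise $R(d)=\Theta(d^{-b})$ for an integer $b$. Validity and (a) force $b\ge k/(k-1)>1$, so $b\ge2$.

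(c) Let $a:=\mathbb E_P[\min\{Y\bar\pi/P(\boldsymbol X),1\}]\le1$. We have $z^\theta\ge\min\{z,1\}$ for $z\ge0$ and $0<\theta\le1$, and $\lambda=k/(k-1)\le2$. Hence (2) is at least $2^{-k}d^{-2}a^3$. This expression is therefore a valid rational formula, and $a=\Omega(1)$ on balanced instances. $\square$

**Prop. 5 restated.** *No algorithm decides whether a given side-information diagram has $\delta=0$.*

*Proof.* The equivalence with the two alternatives in Sec. 4 is Prop. 3. We reduce from Thm. 3. Take a matroid on $E$ with rank function $\rho$. Loops correspond to constant variables and can be deleted, so assume that there are none and that $E\ne\varnothing$.

*1. The diagram.* For each $e\in E$, introduce a copy $e'$ and the set

$$A_e:=\{(e,C):C\text{ is a circuit containing }e\}.$$

Let $A:=\bigcup_eA_e$. The index set $[k]$ consists of $E$, the copies and $A$. Define

$$N_e:=\{e'\}\cup A_e,\qquad N_{e'}:=\{e\}\cup A_e,$$
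$$N_{(e,C)}:=\{e'\}\cup\big(A_e\setminus\{(e,C)\}\big)\cup\big(C\setminus\{e\}\big).$$

Set $r:=2|E|-\rho(E)$. Then $1\le r\le k$ and $k-r=\rho(E)+|A|$. We show that $\delta=0$ if and only if $\rho\in\Gamma_{|E|}$.

*2. An almost entropic matroid gives $\delta=0$.* Given $\varepsilon>0$, choose $(Z_e)_{e\in E}$ with rational probabilities and $|H(Z_I)-\rho(I)|\le\varepsilon$ for all $I$. Let $(V_e)_{e\in E}$ be uniform on its type class $\mathcal S_\ell$. By Thm. 2, $H(V_I)=\ell H(Z_I)-O(\log\ell)$, and each $V_e$ can be labelled by elements of $\mathbb Z_q$, where $q:=\lceil\exp(\ell(1+\varepsilon))\rceil$.

Add independent uniform variables $V_a\in\mathbb Z_q$ for $a\in A$, and put $V_{e'}:=V_e+\sum_{a\in A_e}V_a$. Then

$$H(V_e\mid V_{N_e})=H(V_{e'}\mid V_{N_{e'}})=0,\qquad H(V_{(e,C)}\mid V_{N_{(e,C)}})\le H(V_e\mid V_{C\setminus\{e\}}).$$

The total entropy is $H(V_E)+|A|\log q$. Divide the entropy vector by $\log q$, and take a limit point as $\ell\to\infty$ and then $\varepsilon\to0$. The limit is feasible for (3). Its objective is zero, because $\rho(C)=\rho(C\setminus\{e\})$ whenever $e$ lies in the circuit $C$.

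*3. If $\delta=0$, the matroid is almost entropic.* Let $h$ be feasible for (3), with $h(j\mid N_j)=0$ for all $j$. Say that $J$ *determines* $j$ if $h(j\mid J)=0$. By submodularity, supersets of $J$ then determine $j$, and adding $j$ to them does not change $h$.

Fix a basis $B$. For $f\in E\setminus B$, let $C_f$ be the unique circuit in $B\cup\{f\}$. Consider

$$J_B:=\bigcup_{e\in B}\big(\{e\}\cup A_e\big)\ \cup\bigcup_{f\in E\setminus B}\Big(\{f'\}\cup\big(A_f\setminus\{(f,C_f)\}\big)\Big).$$

This set has $\rho(E)+|A|=k-r$ elements. It determines $e'$ for $e\in B$. For $f\notin B$, it determines $(f,C_f)$ and then $f$. So $h(J_B)=h([k])\ge|J_B|$. Since $h(j)\le1$ for all $j$, subadditivity forces $h(J)=|J|$ for every $J\subseteq J_B$. Every independent set extends to a basis, so

$$h(I\cup A_e)=|I|+|A_e|\qquad\text{for every independent }I\text{ and }e\in I.\tag{8}$$

Now let $C$ be a circuit and $f\in C$. Choose $e\in C\setminus\{f\}$, which is possible as there are no loops. The set $N_{(e,C)}$ has $|C|-1+|A_e|$ elements, and it determines $(e,C)$ and then $e$. Using (8),

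$$h(C\cup A_e)\ \le\ |C|-1+|A_e|\ =\ h\big((C\setminus\{f\})\cup A_e\big).$$

Hence $(C\setminus\{f\})\cup A$ determines $f$.

Define $g(I):=h(I\mid A)$ for $I\subseteq E$. A vector of conditional entropies is an average of entropy vectors, and $\Gamma_{|E|}$ is closed and convex, so $g\in\Gamma_{|E|}$. We have $g(e)\le1$, and $g(f\mid C\setminus\{f\})=0$ for every circuit $C$ and every $f\in C$. Also, $E\cup A$ determines all the copies, so

$$g(E)=h([k])-h(A)\ge\rho(E).$$

For $J\subseteq E$, take a maximal independent subset $I\subseteq J$ and extend it to a basis $B$. The circuit relations give $g(J)=g(I)\le|I|$, and

$$\rho(E)\ \le\ g(E)=g(B)\ \le\ g(I)+\rho(E)-|I|.$$

Thus $g(J)=|I|=\rho(J)$, and $\rho=g\in\Gamma_{|E|}$.

The diagram is computable from the matroid, so an algorithm deciding whether $\delta=0$ would contradict Thm. 3. $\square$
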